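# Variational Inequalities and Quasiconvex Programming on Polyhedra: Generic Stability

Claude

*Autonomous unpublished manuscript*

We ask where the solution map of a variational inequality on $\{x\in\mathbb R^n: Ax\le\mu\}$ can fail to be lower semicontinuous when only the constraints are perturbed. For every quasimonotone operator, the data $(A,\mu)$ with more than one star-solution lie on countably many Lipschitz hypersurfaces. If the operator is monotone or cyclically quasimonotone, then for almost every $A$ the corresponding right-hand sides $\mu$ lie on countably many *affine hyperplanes*. This can fail for a discontinuous quasimonotone operator.

For continuous semistrictly quasiconvex programs and continuous monotone variational inequalities on bounded polyhedra, it follows that for almost every $A$ the solution map is continuous at every feasible $\mu$ outside countably many hyperplanes. The proofs extend the Ewald–Larman–Rogers theorem to nested families of convex sets and to monotone operators.

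*Keywords:* Quasimonotone variational inequality, star-solution, lower semicontinuity, quasiconvex programming, Macbeath region

*Mathematics Subject Classification:* Primary 49J40; Secondary 49K40, 52A20, 47H05

## 1. Introduction

Let $T:\mathbb R^n\to2^{\mathbb R^n}$, $n\ge2$. For a $q\times n$ matrix $A$ and $\mu\in\mathbb R^q$, put $K(A,\mu)=\{x:Ax\le\mu\}$ and consider the problem

$$(P_{A,\mu})\qquad\text{find } x\in K(A,\mu),\ x^*\in T(x)\ \text{ with }\ \langle x^*,y-x\rangle\ge0\quad\forall y\in K(A,\mu).$$

A solution for which one can take $x^*\ne0$ is a *star-solution*. We write $S(A,\mu)$ and $S^*(A,\mu)$ for the sets of solutions and star-solutions.

Ait Mansour and Aussel [1] studied the stability of $S^*$ for quasimonotone operators. Their lower semicontinuity theorem requires all star-solutions to be strict, meaning that the inequality above is strict for $y\ne x$. For polyhedra they ensure this by assuming that the problem is "facely non normal", and they show that lower semicontinuity can fail when a facet is tilted. But a strict solution on a polyhedron is necessarily a vertex, and solutions other than vertices occur for open sets of data. This leads to our question:

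*For a fixed operator and typical constraint normals $A$, what is the shape of the set of right-hand sides $\mu$ at which stability fails?*

Fort's theorem [8] says that an upper semicontinuous compact-valued map is lower semicontinuous outside a meagre set. Here that set can have positive measure, even for a convex program (Example 5.2). Generic well-posedness results such as [11] let the objective vary. Results on perturbed polyhedra such as [10, 12] give conditions for a continuous solution function to exist, rather than a description of the exceptional data.

We show that, for monotone and for cyclically quasimonotone operators, the answer is linear, however irregular the operator is. For almost every $A$, uniqueness of the star-solution fails only on countably many hyperplanes (Theorem 4.4). For general quasimonotone operators we obtain Lipschitz hypersurfaces in the variables $(A,\mu)$ (Theorem 4.1), and the hyperplane conclusion is false (Example 4.3). We do not know whether it holds for all continuous nonvanishing quasimonotone operators.

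The closest earlier results are geometric. Ewald, Larman and Rogers [6] proved that the directions of the segments in the boundary of a convex body form a null set. Zalgaller [18] treated subspaces of any dimension. Fu, Pokorný and Rataj [9, Theorem A] proved that the pairs (direction of a segment, normal of a supporting hyperplane containing it) have $\sigma$-finite $(n-2)$-dimensional content. Each of these results concerns one convex set. We have to control uncountably many sublevel sets, which need not come from a convex function, and monotone operators, which need not have a potential.

Section 2 fixes notation. Section 3 proves the two geometric theorems that we need. Section 4 applies them to variational inequalities, and Section 5 to quasiconvex programming.

## 2. Preliminaries

We write $B$ for the closed unit ball of the ambient Euclidean space and $a_1,\dots,a_q$ for the rows of $A$. Inequalities between vectors are componentwise. A hyperplane $H$ is *parallel* to a subspace $L$ if $H+L=H$. The Grassmannian $\mathrm{Gr}(n,k)$ carries its invariant measure. A *Lipschitz surface of codimension $r$* is the graph of a Lipschitz map $V^\perp\to V$, where $\dim V=r$.

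The operator $T$ is *cyclically quasimonotone* [4] if there is no cycle $x_0,\dots,x_m=x_0$, with $x_i^*\in T(x_i)$, such that $\langle x_i^*,x_{i+1}-x_i\rangle>0$ for all $i<m$. It is *quasimonotone* if there is no such cycle with $m=2$. Monotone operators are quasimonotone, but need not be cyclically so.

Following [1, 2], $T$ is *locally upper sign-continuous* if each point has a convex neighbourhood on which $T\setminus\{0\}$ contains a map $\Phi$ with nonempty convex compact values such that

$$\Big(\forall t\in\,]0,1[,\ \min_{z^*\in\Phi(x+t(y-x))}\langle z^*,y-x\rangle\ge0\Big)\ \Longrightarrow\ \max_{x^*\in\Phi(x)}\langle x^*,y-x\rangle\ge0 .$$

A set-valued map is *continuous* at a point if it is upper and lower semicontinuous there. This holds if it has nonempty values near the point, and is upper semicontinuous and single-valued at the point.

We call $(A,\mu)$ *regular* if $K(A,\mu)$ is bounded and $Ax<\mu$ for some $x$. Near regular data, $K$ is nonempty, uniformly bounded and continuous. If $K(A,\mu)$ is nonempty and bounded, then $(A,\mu)$ is regular unless $\mu$ is on the boundary of the polyhedral cone $A\mathbb R^n+\mathbb R^q_+$. That boundary lies in finitely many hyperplanes.

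The next lemma is the order extension argument of revealed preference theory [16]; see [5] for related constructions.

**Lemma 2.1.** *If $T$ is cyclically quasimonotone, there is a family $\mathcal C$ of convex sets, totally ordered by inclusion, such that each $x^*\in T(x)$ is an outer normal at $x$ to a member of $\mathcal C$ containing $x$.*

*Proof.* On the graph of $T$, write $(x,x^*)\prec(y,y^*)$ if $\langle x^*,y-x\rangle>0$. This relation has no cycles, so it extends to a strict total order. Associate with $(x,x^*)$ the convex hull of the points $y$ with $(y,y^*)\le(x,x^*)$ for some $y^*$. Each such $y$ satisfies $\langle x^*,y-x\rangle\le0$. □

## 3. Segments parallel to a subspace

Fix $1\le k\le n-1$. In this section $\delta>0$ is small, and the constants in $\lesssim$ and $O(\cdot)$ do not depend on $\delta$.

For a bounded set $E\subset\mathbb R^m$, let $\nu(E)$ be the largest cardinality of a $\delta$-separated subset. Recall that $\nu(E)$ is comparable to $\delta^{-m}\operatorname{vol}(E+\delta B)$, and that $E$ splits into $O(\nu(E))$ sets of diameter at most $\delta$. Moreover, $\nu(cE+c\delta B)\lesssim\nu(E)$ for fixed $c$. If $P$ is convex, $0\in P$ and $\rho>0$ is fixed, then

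$$\nu(\{p\in P:|p|=\rho\})\lesssim\delta\,\nu(P).\tag{1}$$

Indeed, if the points $p_j$ are $\delta$-separated in the set on the left, then the points $(1-i\delta/\rho)p_j$, for integers $0\le i\le\rho/(2\delta)$, are $\delta/2$-separated in $P$.

### 3.1. A counting lemma

A *flag* is a triple $(v,u,c)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ with $v,u\neq0$ and $\langle u,v\rangle=0$. A subspace $L$ is *incident* to it if $v\in L$ and $u\in L^\perp$. A *$(\delta,\eta)$-cell* is a set of flags of diameter at most $\delta$ such that $|\langle u,\tilde v\rangle|\le\eta$ for any two members $(v,u,c)$ and $(\tilde v,\tilde u,\tilde c)$.

**Lemma 3.1.** *Let $\mathcal F$ be a set of flags on which $|v|$ and $|u|$ are bounded away from zero. Suppose that, along a sequence $\delta\to0$ and for some $\eta=\eta(\delta)\ge\delta^2$, it can be covered by $O(\delta^{2-n}\eta^{-1})$ $(\delta,\eta)$-cells. Then almost every $L\in\mathrm{Gr}(n,k)$ is incident to only finitely many flags of $\mathcal F$.*

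*Proof.* Work in a chart $L_X=\{(\xi,X\xi):\xi\in\mathbb R^k\}$, with $X$ in a bounded set of $(n-k)\times k$ matrices. Incidence means that $v=(\xi,X\xi)$ and $u=(-X^\top\zeta,\zeta)$ for some $\xi,\zeta$. In that case $|\xi|,|\zeta|\gtrsim1$.

Suppose that $L_{X_1}$ and $L_X$ are incident to flags $(v_1,u_1,c_1)$ and $(v,u,c)$ of the same cell, and put $Y=X-X_1$. The diameter bound gives

$$Y\xi_1=O(\delta),\qquad Y^\top\zeta_1=O(\delta).\tag{2}$$

Since $\langle u_1,v\rangle=\langle\zeta_1,Y\xi\rangle$, we also have

$$\langle\zeta_1,Y\xi_1\rangle=\langle u_1,v\rangle+\langle Y^\top\zeta_1,\xi_1-\xi\rangle=O(\eta).$$

Take orthonormal bases beginning with $\xi_1/|\xi_1|$ and $\zeta_1/|\zeta_1|$. The corner entry of $Y$ is $O(\eta)$, and the other $n-2$ entries of its first row and column are $O(\delta)$. So the matrices incident to some flag of a given cell lie in a box of volume $O(\delta^{n-2}\eta)$.

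Let $\varphi_\delta$ be the sum of the indicator functions of these boxes. Then $\int\varphi_\delta=O(1)$. Distinct flags lie in distinct cells once $\delta$ is small, so the number of flags incident to $L_X$ is at most $\liminf\varphi_\delta(X)$. Fatou's lemma completes the proof. □

### 3.2. Nested convex sets

A hyperplane $H$ *supports $C$ along a segment* if $C$ lies on one side of $H$ and the segment, assumed nondegenerate, lies in $C\cap H$.

**Theorem 3.2.** *Let $\mathcal C$ be a family of convex subsets of $\mathbb R^n$, totally ordered by inclusion. For almost every $L\in\mathrm{Gr}(n,k)$, only countably many hyperplanes parallel to $L$ support a member of $\mathcal C$ along a segment with direction in $L$.*

For the family $\{C+tB:t\ge0\}$, one such hyperplane produces uncountably many. The theorem therefore contains the almost-everywhere statements of [6, 18]. As in [6], the proof uses the regions of Macbeath [13]. We select them from all members of $\mathcal C$ at once.

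*Proof.* Fix $\rho>0$. Let $\mathcal F$ consist of the flags $(v,u,c)$ with $|v|=\rho$ and $|u|=1$ for which there are $C\in\mathcal C$ and $[a-v,a+v]\subset C\cap\rho^{-1}B$ such that $\langle u,\cdot\rangle\le c$ on $C$, with equality on this segment. Every hyperplane in the statement comes from a flag incident to $L$, for some $\rho\in\{1,1/2,1/3,\dots\}$. By Lemma 3.1, it suffices to cover $\mathcal F$ by $O(\delta^{-n})$ cells of size $(O(\delta),O(\delta^2))$.

Being a cell is a condition on pairs. By the de Bruijn–Erdős theorem [3] (a graph is $J$-colourable if all its finite subgraphs are), it suffices to cover each finite subset of $\mathcal F$, with uniform constants. We may also replace each $C$ by the closure of $C\cap\rho^{-1}B$.

a) Put $\varepsilon=\delta^2<1/4$. For each flag choose $C$ and $a$ as above, and set

$$M=C+B,\qquad z=a+(1-\varepsilon)u,\qquad N=(M-z)\cap(z-M).$$

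The symmetric convex set $N$ contains $v$, $\pm\varepsilon u$ and $u^\perp\cap\delta B$. Since $\langle u,\cdot\rangle\le c+1$ on $M$, we have $|\langle u,\cdot\rangle|\le\varepsilon$ on $N$.

Let $D$ be the linear map that fixes $u^\perp$ and sends $u$ to $u/\delta$. Then $DN\supset(\delta/2)B$, and $D$ moves each point of $N$ by at most $\delta$. Hence $N+\delta B\subset5DN$, and

$$\nu(N)\lesssim\delta^{-n-1}\operatorname{vol}(N).\tag{3}$$

b) Call $z+N/2$ the *core* of the flag. Go through the finitely many flags in decreasing order of $C$, and keep a flag if its core misses the cores of those already kept. The kept cores are disjoint subsets of $(\rho^{-1}+1)B$, so their total volume is $O(1)$. Attach each flag to a kept flag, whose data we mark by a prime, such that $C\subset C'$ and the two cores meet.

Let $p=z'+w'/2$, with $w'\in N'$, be a common point of these cores. Then $p\pm N/2\subset M\subset M'$ and $z'-w'\in M'$. Since $z'=\frac23p+\frac13(z'-w')$, we get $z'\pm N/3\subset M'$. Therefore

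$$N\subset3N',\qquad z-z'\in N/2+N'/2\subset2N'.$$

In particular, $v\in3N'$ and $|\langle u',v\rangle|\le3\varepsilon$. The resulting inequality $\langle u',z'-z\rangle\le2\varepsilon$ reads

$$\big(c'-\langle u',a\rangle\big)+(1-\varepsilon)\big(1-\langle u',u\rangle\big)\le2\varepsilon .$$

Both terms are nonnegative. Thus $|u-u'|\lesssim\delta$ and, since $c=\langle u,a\rangle$, also $|c-c'|\lesssim\delta$.

c) By (1) and (3), the flags attached to one kept flag split into $O(\delta^{-n}\operatorname{vol}N')$ classes, in each of which $v$ varies by at most $\delta$. Each class has diameter $O(\delta)$. For two of its members,

$$\langle u,\tilde v\rangle=\langle u-u',\tilde v-v\rangle+\langle u',\tilde v-v\rangle=O(\delta^2).$$

So the classes are cells of the required size. Summing over the kept flags gives $O(\delta^{-n})$ cells. □

### 3.3. Monotone operators

**Theorem 3.3.** *Let $T:\mathbb R^n\to2^{\mathbb R^n}$ be monotone. For almost every $L\in\mathrm{Gr}(n,k)$, there is a countable family of hyperplanes parallel to $L$ with the following property. If $y-x\in L\setminus\{0\}$, $x^*\in T(x)\cap L^\perp$, $y^*\in T(y)\cap L^\perp$, and $x^*,y^*$ are not both zero, then $x$ lies on a hyperplane of the family.*

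We may assume that $T$ is maximal monotone, with graph $G$. For $p=(x,x^*)$, put $Q(p)=\langle x,x^*\rangle$ and $\pi p=x+x^*$. Then

$$|p|^2=|\pi p|^2-2Q(p),\qquad Q(p)\le|\pi p|^2/4.\tag{4}$$

By Minty's theorem [14], $\pi:G\to\mathbb R^n$ is a bijection, and its inverse $g$ is $1$-Lipschitz.

If $p_0,p_1\in G$ and $Q(p_1-p_0)=0$, then $Q(\cdot-p')$ is affine on $[p_0,p_1]$ for every $p'\in G$. Hence $[p_0,p_1]\subset G$ by maximality.

Fix $R>0$. Call $(p,d)$ *admissible* if $Q(d)=0$ and the three points $p$, $p\pm d$ belong to $G\cap\pi^{-1}(RB)$.

There are no sublevel sets here, so we build substitutes for Macbeath regions from measures on $G$. Convexifying $Q$ over $G$ is a familiar device in the theory of representative functions; see [15].

**Lemma 3.4.** *There are finitely many points $p_i\in G\cap\pi^{-1}(RB)$ and symmetric convex sets $P_i\subset\mathbb R^{2n}$ such that:*

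i) *$\sum_i\nu(P_i)\lesssim\delta^{-n}$;*

ii) *$|Q|\lesssim\delta^2$ on each $P_i$;*

iii) *for every admissible $(p,d)$ there is an $i$ with $d\in P_i$ and $p-p_i\in P_i+10\delta B$.*

*Proof.* We use finitely supported probability measures on $G\cap\pi^{-1}((R+1)B)$. Write $b(\alpha)$ for the barycentre of $\alpha$ and $[p]$ for the Dirac mass at $p$. Set

$$m(\alpha,\beta)=\iint Q(p-p')\,d\alpha(p)\,d\beta(p'),\qquad e(\alpha)=\tfrac12m(\alpha,\alpha)=\int Q\,d\alpha-Q(b(\alpha)).$$

Expanding the quadratic form gives

$$m(\alpha,\beta)=Q\big(b(\alpha)-b(\beta)\big)+e(\alpha)+e(\beta).\tag{5}$$

The integrand of $m$ is nonnegative by monotonicity. Hence $m,e\ge0$, and $\gamma\le c\sigma$ implies $e(\gamma)\le c^2e(\sigma)$. By (4), $e$ is convex on each set of measures on which $\pi b$ is constant.

For $|z|\le R+1$, let $P(z)$ be the set of vectors $d=\frac12\big(b(\alpha^+)-b(\alpha^-)\big)$ such that $\alpha=\frac12(\alpha^++\alpha^-)$ satisfies

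$$\pi b(\alpha)=z,\qquad e(\alpha)\le\delta^2 .$$

Put $N(z)=\pi P(z)$. Both sets are convex, symmetric and contain $0$, and $z+N(z)\subset(R+1)B$.

If $\alpha^\pm$ are Dirac masses, then $e(\alpha)=Q(d)$. So $d\in P(\pi p)$ for every admissible $(p,d)$. Taking $\alpha^\pm=[g(z\pm w)]$ and using (4), we also see that $N(z)\supset\delta B$ when $|z|\le R$.

We need three further properties.

a) *If $d\in P(z)$, then $|Q(d)|\le\delta^2$.* Indeed, by bilinearity and (5),

$$4e(\alpha)=m(\alpha^+,\alpha^-)+e(\alpha^+)+e(\alpha^-),\qquad 4Q(d)=m(\alpha^+,\alpha^-)-e(\alpha^+)-e(\alpha^-).$$

b) *If $d\in P(z)$, then $|g(z+\pi d)-g(z)-d|\le5\delta$.* For any $\gamma$, apply (5) to $\gamma$ and $[g(\pi b(\gamma))]$. By (4), this gives

$$|b(\gamma)-g(\pi b(\gamma))|^2\le2e(\gamma).$$

Use this for $\alpha$ and for $\alpha^+$, noting that $b(\alpha^+)=b(\alpha)+d$ and $e(\alpha^+)\le4\delta^2$.

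c) *If $y\in z+N(z)/2$, then $P(z)\subset5P(y)$.* Let $d\in P(z)$ come from $\alpha^\pm$. Let $2(y-z)\in N(z)$ come from $\beta^\pm$, with average $\beta$. Put $\gamma^\pm=\frac12(\alpha^\pm+\beta^+)$. The half-difference of their barycentres is $d/2$, and their average $\gamma$ satisfies

$$\pi b(\gamma)=y,\qquad\gamma\le\tfrac32\cdot\tfrac13(\alpha+2\beta).$$

By convexity, $e\big(\frac13(\alpha+2\beta)\big)\le\delta^2$, so $e(\gamma)\le\frac94\delta^2$. By convexity again, the measures $\frac25\gamma^\pm+\frac35[g(y)]$ show that $d/5\in P(y)$.

Now choose a maximal family of points $z_i\in RB$ whose cores $z_i+N(z_i)/10$ are disjoint. It is finite because each core contains a ball of radius $\delta/10$. Put $p_i=g(z_i)$ and $P_i=25P(z_i)$. Then ii) follows from a).

By (4) and a), any $d,d'\in P(z_i)$ satisfy $|d-d'|^2\le|\pi d-\pi d'|^2+8\delta^2$. Hence

$$\nu(P_i)\lesssim\nu(N(z_i))\lesssim\delta^{-n}\operatorname{vol}N(z_i).$$

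The cores are disjoint subsets of $(R+1)B$, so i) follows.

Finally, let $(p,d)$ be admissible and put $z=\pi p$. The core $z+N(z)/10$ meets the core of some $z_i$, say at $y$. By c), both $P(z)$ and $P(z_i)$ lie in $5P(y)$. Hence $z_i-y\in N(z_i)/10\subset N(y)/2$, and c) gives $P(y)\subset5P(z_i)$. Thus $d\in P(z)\subset P_i$.

By b), $g(y)-p\in P(z)/10+5\delta B$ and $g(y)-p_i\in P(z_i)/10+5\delta B$. Subtracting proves iii). □

*Proof of Theorem 3.3.* Fix $\rho>0$ and take $R=1/\rho$. Consider the admissible pairs $p=(a,a^*)$, $d=(v,u)$ with $|d|=\rho$ and $\langle a^*,v\rangle=0$. They give two sets of flags:

$$\mathcal F'_\rho=\{(v,u,\langle u,a\rangle):|v|,|u|\ge\rho^2\},\qquad\mathcal F''_\rho=\{(v,a^*,0):u=0,\ |a^*|\ge\rho^2\}.$$

a) We cover each set by $O(\delta^{1-n})$ sets of diameter $O(\delta)$. Fix $i$ and consider the pairs assigned to $i$ by Lemma 3.4 iii).

For $\mathcal F'_\rho$, let $\Lambda((x,x^*),(y,y^*))=\langle x,y^*\rangle+\langle y,x^*\rangle$. By polarization, $|\Lambda|\lesssim\delta^2$ on $P_i\times P_i$. Hence

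$$\langle u,a\rangle=\Lambda(d,p)=\Lambda(d,p_i)+O(\delta).$$

The $p_i$ are uniformly bounded, so knowing $d$ within $\delta$ determines the flag within $O(\delta)$. By (1), $O(\delta\nu(P_i))$ sets suffice.

For $\mathcal F''_\rho$, let $V_i=\{v:(v,0)\in P_i\}$, and let $W_i$ be the projection of $P_i$ on the second factor. Then $v\in V_i$, $|v|=\rho$, and $a^*$ lies in a fixed translate of $W_i+10\delta B$. Adding a separated subset of $V_i\times\{0\}$ to lifts of a separated subset of $W_i$ shows that $\nu(V_i)\nu(W_i)\le\nu(2P_i)$. By (1), $O(\delta\nu(P_i))$ sets suffice again.

Summing over $i$ gives the required covers. A subset of diameter $O(\delta)$ of a bounded set of flags is an $(O(\delta),O(\delta))$-cell. By Lemma 3.1, almost every $L$ is therefore incident to only countably many flags of the sets $\mathcal F'_{1/j}$ and $\mathcal F''_{1/j}$, $j\in\mathbb N$.

b) We next discard the subspaces $L$ for which $L^\perp$ meets

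$$E=\{x^*\ne0:\dim T^{-1}(x^*)\ge n-k+1\}.$$

The following bound on $E$ is classical; compare [17]. For $x^*\in E$, the convex set $T^{-1}(x^*)+x^*$ meets a member of a fixed countable dense family of $(k-1)$-dimensional affine subspaces. Applying $g$ shows that $E$ is covered by countably many Lipschitz images of $\mathbb R^{k-1}$.

Thus $E$ is a countable union of pieces, each bounded away from $0$ and covered by $O(\delta^{1-k})$ sets of diameter $\delta$. By the second estimate in (2), the matrices $X$ for which $L_X^\perp$ meets one such set have measure $O(\delta^k)$. Letting $\delta\to0$ shows that the discarded subspaces form a null set.

c) Take $L$ outside these null sets, and $x,y,x^*,y^*$ as in the statement. Then $Q(y-x,y^*-x^*)=0$, so the segment joining $(x,x^*)$ to $(y,y^*)$ lies in $G$. Let $p=(a,a^*)$ be its midpoint, and let $d=(v,u)$ be a vector of length $\rho=1/j$ along it. For large $j$, the pair $(p,d)$ is admissible, with $v\in L$ and $a^*,u\in L^\perp$.

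If $x^*\ne y^*$, then for large $j$ we obtain an incident flag $(v,u,c)\in\mathcal F'_\rho$. The point $x$ lies on the hyperplane $\langle u,\cdot\rangle=c$.

If $x^*=y^*$, then for large $j$ we obtain an incident flag of $\mathcal F''_\rho$. So $x^*$ belongs to a countable set depending only on $L$. The convex set $T^{-1}(x^*)$ has dimension at most $n-k$ and contains a segment with direction in $L$. Therefore $T^{-1}(x^*)+L$, which contains $x$, lies in a hyperplane parallel to $L$. □

## 4. Uniqueness and semicontinuity of the solution map

### 4.1. Quasimonotone operators

We shall use the fact that, if $x$ is a star-solution with vector $x^*$, then

$$Ay<\mu\ \Longrightarrow\ \langle x^*,y-x\rangle>0.\tag{6}$$

**Theorem 4.1.** *Let $T$ be quasimonotone and $1\le r\le n$. The set $\Sigma_r$ of data $(A,\mu)$ for which $S^*(A,\mu)$ contains $r+1$ affinely independent points is covered by countably many Lipschitz surfaces of codimension $r$.*

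*Proof.* Identify $(A,\mu)$ with the affine map $\omega(x)=Ax-\mu$. Let $x\in S^*(\omega)$, $x'\in S^*(\omega')$ and $\Delta=\omega'-\omega$. We cannot have both $\Delta(x')>0$ and $\Delta(x)<0$. Otherwise $\omega(x')<0$ and $\omega'(x)<0$, and two applications of (6) contradict quasimonotonicity.

Fix affinely independent points $y_0,\dots,y_r$. Let $V$ consist of the maps $x\mapsto h(x)(1,\dots,1)$, where $h$ is real and affine, $\nabla h\in\operatorname{span}\{y_j-y_0\}$, and $\sum_jh(y_j)=0$. Then $\dim V=r$. Every nonzero element of $V$ is positive at some $y_j$ and negative at another.

By compactness of the unit sphere of $V$, there is $\tau>0$ with the following property. Whenever $\operatorname{dist}(\Delta,V)<\tau|\Delta|$, the map $\Delta$ is positive on one of the balls $y_j+\tau B$ and negative on another.

Hence any two data $\omega,\omega'$ having a star-solution in each of these balls satisfy

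$$\operatorname{dist}(\omega'-\omega,V)\ge\tau|\omega'-\omega|.$$

All such data therefore lie on one Lipschitz graph over $V^\perp$. By the Lindelöf property, countably many of the products $\prod_j\operatorname{int}(y_j+\tau B)$ cover all affinely independent tuples. □

By Eilenberg's inequality [7, 2.10.25], for almost every $A$ the section $\{\mu:(A,\mu)\in\Sigma_1\}$ has $\sigma$-finite $(q-1)$-dimensional Hausdorff measure. We also obtain lower semicontinuity without any strictness assumption.

**Corollary 4.2.** *Let $T$ be quasimonotone and locally upper sign-continuous on $\mathbb R^n$. Then $S^*$ is single-valued and continuous at every regular $(A,\mu)\notin\Sigma_1$. In particular, this holds for almost all data for which $K(A,\mu)$ is nonempty and bounded.*

*Proof.* Such an operator has a star-solution on every nonempty compact convex set, by [2, Theorem 2.1] applied to $T\setminus\{0\}$. It remains to prove closedness at regular data, for which we follow the argument of [1, Theorem 4.2].

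Let $(A_j,\mu_j)\to(A,\mu)$ and $x_j\in S^*(A_j,\mu_j)$, with $x_j\to x$. Suppose that $Ay<\mu$. For large $j$, (6) and quasimonotonicity give $\langle y^*,y-x_j\rangle\ge0$ for all $y^*\in T(y)$. Hence $\langle y^*,y-x\rangle\ge0$.

Apply this to the points of $]x,y[$, for $y$ near $x$. Upper sign-continuity gives $\max_{x^*\in\Phi(x)}\langle x^*,y-x\rangle\ge0$. By the minimax theorem, a single $x^*\in\Phi(x)$ works for all these $y$. By convexity and density, it works for all $y\in K(A,\mu)$. □

Under quasimonotonicity alone, the exceptional right-hand sides can form a curved set for an open set of matrices.

**Example 4.3.** On $\mathbb R^3$, put

$$T(x)=\begin{cases}(1,\,0,\,x_1-x_2^3)&\text{if }x_3=0,\\ (0,\,1,\,x_1^{1/3}-x_2)&\text{if }x_3=1,\\ 0&\text{otherwise.}\end{cases}$$

If $x_3=0$ and $y_3=1$, the numbers $\langle T(x),y-x\rangle=y_1-x_2^3$ and $\langle T(y),y-x\rangle=y_1^{1/3}-x_2$ have the same sign. If $x_3=y_3$, the two inner products are equal. In the remaining cases one of them vanishes. So $T$ is quasimonotone.

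Let $A$ have two rows, close to $(-2,1,0)$ and $(1,-2,0)$. Its kernel is spanned by a vector $\theta=(\theta_1,\theta_2,1)$. Both $(1,0,-\theta_1)$ and $(0,1,-\theta_2)$ are negative combinations of the rows. These vectors are the values of $T$ at $x(s)=(s^3-\theta_1,s,0)$ and at $x(s)+\theta$, respectively.

Thus both points are star-solutions for $\mu=Ax(s)$. These right-hand sides form a cubic curve that meets each line in at most three points. Countably many lines cannot cover it.

### 4.2. Monotone and cyclically quasimonotone operators

**Theorem 4.4.** *Let $T:\mathbb R^n\to2^{\mathbb R^n}$ be monotone or cyclically quasimonotone. For almost every $q\times n$ matrix $A$, there are countably many hyperplanes of $\mathbb R^q$ outside which $S^*(A,\mu)$ has at most one element.*

*In the monotone case, the hyperplanes can be chosen so that, outside them, a star-solution is the only element of $S(A,\mu)$.*

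*Proof.* Use Theorem 3.3 in the monotone case. In the other case, use Theorem 3.2 with the family from Lemma 2.1.

For $I\subset\{1,\dots,q\}$, put $L_I=\bigcap_{i\in I}a_i^\perp$. The kernel of a Gaussian $(n-k)\times n$ matrix is uniformly distributed in $\mathrm{Gr}(n,k)$. So, for almost every $A$, none of the nonzero proper subspaces $L_I$ is exceptional for the theorem used. Fix such an $A$.

Let $x\ne y$ be solutions, with vectors $x^*,y^*$. Let $I$ be the set of constraints active at both points, so that $y-x\in L_I$. This is also the set of constraints active at their midpoint. Hence any linear form minimized over $K(A,\mu)$ at both $x$ and $y$ belongs to $L_I^\perp$.

Suppose that $T$ is monotone and $x^*,y^*$ are not both zero. The numbers $\langle x^*,y-x\rangle$ and $\langle y^*,x-y\rangle$ are nonnegative and have a nonpositive sum, so both vanish. Thus $x^*,y^*\in L_I^\perp$, and Theorem 3.3 applies.

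Suppose that $T$ is cyclically quasimonotone and $x^*,y^*\ne0$. Exchanging $x$ and $y$ if necessary, Lemma 2.1 gives $C\in\mathcal C$ containing both points, with $y^*$ normal to $C$ at $y$. Then $\langle y^*,x-y\rangle\le0$, and equality holds because $y$ is a solution. Thus $y^*\in L_I^\perp$, and the hyperplane $y+(y^*)^\perp$ supports $C$ along $[x,y]$. Theorem 3.2 applies.

In both cases $L_I$ is a nonzero proper subspace, and $x$ lies on one of countably many hyperplanes $\langle u,\cdot\rangle=c$, with $u\in L_I^\perp\setminus\{0\}$. These hyperplanes depend only on $T$ and $L_I$. For each of them, fix a representation $u=\sum_{i\in I}\lambda_ia_i$. The constraints in $I$ are active at $x$, so

$$\sum_{i\in I}\lambda_i\mu^i=c.$$

This is a hyperplane of $\mathbb R^q$, and there are finitely many sets $I$. □

**Remark 4.5.** Only the kernels $L_I$ matter. So, for *every* matrix $A_0$, the conclusion holds for $A=A_0U$ and almost every orthogonal matrix $U$. This covers structured constraints, such as boxes, after a random rotation.

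**Corollary 4.6.** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. For almost every $A$ such that $K(A,0)=\{0\}$, there are countably many hyperplanes such that $S$ is continuous at $(A,\mu)$, jointly in both variables, for every feasible $\mu$ outside them.*

*Proof.* After discarding finitely many hyperplanes, we may assume that $(A,\mu)$ is regular. Near such data, $S$ has nonempty values by the Hartman–Stampacchia theorem. It is upper semicontinuous by continuity of $T$ and $K$. Let $Z=T^{-1}(0)$, a closed convex set.

Suppose first that $Az<\mu$ for some $z\in Z$. By (6) and monotonicity, nearby problems have no star-solution, so $S=Z\cap K$ near $(A,\mu)$. For $x\in S(A,\mu)$, each point of $]x,z]$ belongs to $Z$ and remains feasible under small perturbations. Hence $S$ is lower semicontinuous at $(A,\mu)$.

Otherwise $Z$ misses $\{x:Ax<\mu\}$. By separation, each solution in $Z$ is then a star-solution for the normal cone operator of $Z$. Apply Theorem 4.4 to that operator and to $T$. Outside the resulting hyperplanes, $S(A,\mu)$ is a singleton, which gives continuity. □

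## 5. Application to quasiconvex programming

For $f:\mathbb R^n\to\mathbb R$, put $\operatorname{Opt}(A,\mu)=\operatorname{argmin}_{K(A,\mu)}f$. A quasiconvex function is *semistrictly quasiconvex* if $f(x)<f(y)$ implies $f<f(y)$ on $[x,y[$.

**Theorem 5.1.** *Let $f$ be continuous and semistrictly quasiconvex. For almost every $A$ such that $K(A,0)=\{0\}$, there are countably many hyperplanes such that $\operatorname{Opt}$ is continuous at $(A,\mu)$, jointly in both variables, for every feasible $\mu$ outside them. At such a $\mu$ the minimizer is unique, unless some global minimizer $z$ of $f$ satisfies $Az<\mu$.*

*Proof.* As before, we may assume that $(A,\mu)$ is regular. Then $\operatorname{Opt}$ has nonempty values nearby and is upper semicontinuous. Let $Z=\operatorname{argmin}_{\mathbb R^n}f$. If $Az<\mu$ for some $z\in Z$, then $\operatorname{Opt}=Z\cap K$ nearby, and we conclude as in Corollary 4.6.

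Otherwise, let $T(x)$ be the normal cone to $\{f\le f(x)\}$ at $x$. This is the normal operator used in [1, Section 5]. It is cyclically quasimonotone, since $x^*\in T(x)$ and $\langle x^*,y-x\rangle>0$ imply $f(y)>f(x)$.

Every $x\in\operatorname{Opt}(A,\mu)$ is a star-solution for $T$. If $x\in Z$, this follows by separating $Z$ from $\{y:Ay<\mu\}$. If $x\notin Z$, separate $K(A,\mu)$ from the open convex set $\{f<f(x)\}$, whose closure is $\{f\le f(x)\}$ by semistrictness.

Theorem 4.4 now gives uniqueness, and hence continuity, outside countably many hyperplanes. □

In particular, for such a matrix $A$, along a real-analytic path of feasible right-hand sides not contained in a hyperplane, continuity fails for at most countably many parameter values.

The last two examples show that the exceptional matrices and the infinitely many hyperplanes are both unavoidable.

**Example 5.2.** Let $E\subset[1,2]$ be compact, nowhere dense and of positive measure. Consider the convex function on $\mathbb R^2$ given by

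$$f(x)=\max_{0\le s\le3}\big(2sx_1-s^2+\operatorname{dist}(s,E)^2|x_2|\big).$$

For $x_1\in[0,3]$ and $|x_2|\le1$, we have $f(x)\ge x_1^2+\operatorname{dist}(x_1,E)^2|x_2|$. Moreover, $f(x)=x_1^2$ if $x_2=0$ or $x_1\in E$.

Minimize $f$ on $[-\mu^1,\mu^2]\times[-\mu^3,\mu^4]$, where $-\mu^1\in[1,2]$, $\mu^2\in\,]2,3[$ and $\mu^3,\mu^4\in\,]0,1[$. The solution set is the whole left edge if $-\mu^1\in E$. Otherwise it is the single point $(-\mu^1,0)$. For this matrix $A$, lower semicontinuity therefore fails on a set of right-hand sides of positive measure.

**Example 5.3.** Let $C_t$, $t\in\mathbb R$, be the square $[-e^t,e^t]^2$ rotated through the angle $t$. Since $|\cos s|+|\sin s|<e^s$ for $s>0$, we have $C_t\subset\operatorname{int}C_{t+s}$. Setting $f=e^t$ on the boundary of $C_t$ and $f(0)=0$ defines a continuous semistrictly quasiconvex function.

Let $A$ be any $3\times2$ matrix with $K(A,0)=\{0\}$. For infinitely many $t$, the vector $-a_1$ is an outer normal to an edge of $C_t$. If $\mu^1=-|a_1|e^t$ and $\mu^2,\mu^3$ are large, that edge is the solution set. After any sufficiently small nonzero change of $\mu^1$, the solution set is a single vertex of a neighbouring square.

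Thus, for every such $A$, lower semicontinuity fails on relatively open subsets of infinitely many planes.
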